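\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A short proof of global convergence of EM for mixtures of two
Exponential densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of global convergence of EM for Exponential mixtures}
\institute{}
\maketitle

\begin{abstract}
Chandak and Dullerud recently studied the EM algorithm for a balanced mixture of
two Exponential distributions with known scale ratio $\alpha$. Their main result
is that, for $\alpha<\alpha_{\max}\approx 11.49$, EM reaches the sub-Exponential
error rate from any starting point in $O(\log n)$ iterations. We give a short
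proof, based on writing the EM update as an integral of truncated means. The
inequality $xe^{-x}\le 1/e$ then shows that the population update is globally
Lipschitz with constant $\log(1+\alpha)/e$, and one maximal inequality controls
the sampling error of all iterations together. The same identity recovers their
exact population rate. The proof needs no minimum sample size, has explicit
constants, and gives convergence for all $\alpha<e^e-1\approx14.15$.
\keywords{EM Algorithm \and Exponential mixtures \and Contraction mappings}
\end{abstract}

\section{Introduction}\label{sec:intro}

The likelihood of a mixture model can seldom be maximized explicitly, and in
practice one usually runs the Expectation-Maximization (EM) algorithm
of~\cite{dempster}. Since the log-likelihood need not be concave, it takes a
model-specific argument to show that EM finds the true parameter from an
arbitrary starting point. Chandak and Dullerud~\cite{cd} take up this question
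for a mixture of two Exponential distributions. They give a geometric rate for
the population iterates (their Theorem~2) and a bound on the distance between
sample and population iterates (Theorem~4). Together these yield their main
guarantee (Corollary~5): the error is of order $n^{-1/2}$ after $O(\log n)$
steps.

We derive all three results from one elementary identity. We first place the
problem among earlier work on (1) mixture models and (2) the EM algorithm, and
then say what the new proof changes.

\subsubsection{Mixture models}
Likelihood methods for finite mixtures are surveyed in~\cite{redner}, which also
treats local convergence of EM for exponential families. Mixtures of Exponential
distributions are a classical model for heterogeneous lifetimes~\cite{jewell}.
They are scale mixtures, whereas most of the global theory of EM concerns
location mixtures.

\subsubsection{EM algorithm}
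Convergence to stationary points goes back to~\cite{wu83}. Global convergence
for two symmetric Gaussian components is due to~\cite{xu,dtz}, with
near-optimal finite-sample rates in~\cite{wz}. Laplace location mixtures are
treated in~\cite{br}, and log-concave ones, for a least squares variant of EM,
in~\cite{qzc}.

The closest work is~\cite{cd}, and we know of no other proof of its results.
Following the sensitivity method of~\cite{dtz}, its population analysis
differentiates the update in the \emph{true} parameter and splits the derivative
into four integrals. This compares an iterate with the truth, but not two
iterates with each other. The finite-sample analysis therefore starts afresh
with a random Lipschitz bound for the sample update, which in general exceeds
one. It uses Orlicz norms, Bernstein's inequality, sub-Weibull concentration and
a lower bound on the sample size.

Our main observation is that the population update is a contraction in the
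ordinary sense, on all of $(0,\infty)$. No Lipschitz bound for the sample update
is then needed, and the seven auxiliary results of~\cite[Appendix~B]{cd} give way
to one identity and one short lemma.

Several ingredients are borrowed. Combining population contraction with a
uniform deviation bound is the scheme of~\cite{bwy}. For Gaussian mixtures,
\cite[Section~2]{wz} bounds this deviation by a single distance between the
empirical and true distributions, and uses the monotonicity of the update
divided by its argument. We use analogues of both ideas. Symmetrization is
common in the analysis of EM~\cite{bwy,dwivedi}, and following it with a maximal
inequality along the ordered sample is a classical way to treat empirical
distribution functions.

\subsection{Outline}
Section~\ref{sec:prelims} describes the model and the update.
Section~\ref{sec:results} states the results, Section~\ref{sec:numbers} compares
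the constants with those of~\cite{cd}, and Section~\ref{sec:conclusion} lists
open questions. The proofs are in Appendices~\ref{app:main} and~\ref{app:tech}.
They use no result of~\cite{cd}.

\section{Preliminaries \& Problem Set-Up}\label{sec:prelims}

We write $\mathrm{Exp}(\beta)$ for the Exponential distribution with mean
$\beta$. For a sample size $n\ge1$ and a failure probability $\gamma\in(0,1)$,
the sub-Exponential rate is
\[
  r_n(\gamma)=\sqrt{\frac{\log(2/\gamma)}{n}}+\frac{\log(2/\gamma)}{n}.
\]

\subsection{The Mixture Model}
Fix a known ratio $\alpha>1$. Let the latent variable $Z$ be uniform on
$\{1,\alpha\}$ and, given $Z$, let $X\sim\mathrm{Exp}(\beta/Z)$. Then $X$ has law
$P_\beta=\frac12\mathrm{Exp}(\beta)+\frac12\mathrm{Exp}(\beta/\alpha)$ and
density $p(x/\beta)/\beta$, where
\[
  p(u)=\tfrac12\big(e^{-u}+\alpha e^{-\alpha u}\big),\qquad u\ge0 .
\]

\subsection{The EM Algorithm}
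Up to terms free of $\beta$, the log-likelihood of $(X,Z)$ is
$-\log\beta-ZX/\beta$. At the current estimate $\beta'$, the E-step replaces $Z$
by its conditional mean. By Bayes' rule this is $w(X/\beta')$, where
\begin{equation}\label{eq:w}
  w(u)=\frac{e^{-u}+\alpha^2e^{-\alpha u}}{e^{-u}+\alpha e^{-\alpha u}}
      =-\frac{p'(u)}{p(u)}
      =\alpha-\frac{\alpha-1}{1+\alpha e^{(1-\alpha)u}} .
\end{equation}
For $S>0$, the function $-\log\beta-S/\beta$ is maximized at $\beta=S$. Hence the
sample and population iterations are $\hat\beta_{t+1}=M_n(\hat\beta_t)$ and
$\beta_{t+1}=M(\beta_t)$, with
\[
  M_n(\beta)=\frac1n\sum_{i=1}^nX_i\,w(X_i/\beta),
  \qquad
  M(\beta)=\E\big[X\,w(X/\beta)\big].
\]
The expectation is under the true law. These are the updates
of~\cite[Proposition~1]{cd}.

\section{Main Results}\label{sec:results}

The following assumption is in force in every statement below.

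\begin{assumption}[Data]
The variables $X,X_1,\dots,X_n$ are independent with law $P_{\beta^*}$, for some
$\beta^*>0$ and $\alpha>1$.
\end{assumption}

For $s\in[0,\infty]$, define the truncated means
\[
  H(s)=\E\big[X\one\{X\le s\}\big],
  \qquad
  H_n(s)=\frac1n\sum_{i=1}^nX_i\one\{X_i\le s\}.
\]
By~\eqref{eq:w}, the weight $w$ decreases from $w(0)<\alpha$ to $1$, so
$q=-w'$ is positive. Writing $w$ as a superposition of step functions (the
layer-cake formula) gives the identity on which everything rests.

\begin{proposition}[EM through truncated means]\label{prop:rep}
For all $\beta>0$,
\begin{equation}\label{eq:rep}
  M(\beta)=H(\infty)+\int_0^\infty H(\beta u)\,q(u)\diff u ,
\end{equation}
and the same holds with $M_n,H_n$ in place of $M,H$. Moreover,
\begin{equation}\label{eq:q}
  \int_0^\infty q(u)\diff u=\frac{\alpha(\alpha-1)}{\alpha+1},
  \qquad
  \int_0^\infty u\,q(u)\diff u=\log(1+\alpha).
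\end{equation}
\end{proposition}

The kernel $q$ depends on neither $\beta$ nor the data. So $M$ inherits its
monotonicity and Lipschitz properties from the explicit function $H$, and $M_n$
is uniformly close to $M$ whenever $H_n$ is uniformly close to $H$.

\subsection{Population EM Convergence Analysis}
Set
\[
  \rho_\alpha=\frac{\log(1+\alpha)}{e},
  \qquad
  \kappa_\alpha=\frac{\alpha+1}{2}
     -\frac{\alpha-1}{2}\Big(\frac3e+\frac1\alpha\Big).
\]

\begin{theorem}[Contraction of population EM]\label{thm:pop}
For every $\alpha>1$, the map $M$ is nondecreasing and fixes $\beta^*$. For all
$\beta,\beta'>0$,
\begin{align}
  |M(\beta)-M(\beta')|&\le\rho_\alpha\,|\beta-\beta'|,\label{eq:lip}\\
  |M(\beta)-\beta^*|&\le(1-\kappa_\alpha)\,|\beta-\beta^*|.\label{eq:kappa}
\end{align}
\end{theorem}

Inequality~\eqref{eq:kappa} is~\cite[Theorem~2]{cd}. The constant
$\kappa_\alpha$ decreases in $\alpha$ and vanishes at
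$\alpha_{\max}\approx11.49$. In contrast, $\rho_\alpha<1$ for all
$\alpha<e^e-1\approx14.15$, and
\begin{equation}\label{eq:093}
  \rho_\alpha\le\frac{\log 12.5}{e}<0.93
  \qquad\text{for }\alpha\le\alpha_{\max}<11.5 .
\end{equation}
Thus~\eqref{eq:lip} alone gives geometric convergence on the whole range
of~\cite{cd}. We prove~\eqref{eq:kappa} as well because it is sharper for small
$\alpha$. Let $\theta_\alpha=\min\{\rho_\alpha,1-\kappa_\alpha\}$.

\begin{corollary}[Population rate]\label{cor:pop}
Let $1<\alpha<e^e-1$ and $\beta_0,\varepsilon>0$. Then
$|\beta_t-\beta^*|\le\varepsilon$ whenever
\begin{equation}\label{eq:t}
  t\ge\frac{\log(|\beta_0-\beta^*|/\varepsilon)}{\log(1/\theta_\alpha)} .
\end{equation}
\end{corollary}

\subsection{Finite-Sample Convergence Analysis}
Inequality~\eqref{eq:lip} compares any two points, so it applies directly to the
pair $\hat\beta_t,\beta_t$.

\begin{theorem}[Sample iterates track population iterates]\label{thm:sample}
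Let $\alpha>1$, $n\ge1$ and $\gamma\in(0,1)$. With probability at least
$1-\gamma$, simultaneously for all starting points $\hat\beta_0=\beta_0>0$ and
all $t\ge0$,
\begin{equation}\label{eq:track}
  |\hat\beta_t-\beta_t|
  \le 6\alpha\,\beta^*r_n(\gamma)\sum_{j=0}^{t-1}\rho_\alpha^{\,j}.
\end{equation}
If $\alpha\le\alpha_{\max}$, the right side is at most
$1000\,\beta^*r_n(\gamma)$.
\end{theorem}

\begin{corollary}[Global convergence of sample EM]\label{cor:main}
Let $1<\alpha<e^e-1$, $n\ge1$ and $\gamma\in(0,1)$. With probability at least
$1-\gamma$, for all $\hat\beta_0=\beta_0>0$, all $\varepsilon>0$ and all $t$
satisfying~\eqref{eq:t},
\[
  |\hat\beta_t-\beta^*|
  \le\frac{6\alpha}{1-\rho_\alpha}\,\beta^*r_n(\gamma)+\varepsilon .
\]
If $\alpha\le\alpha_{\max}$, then $6\alpha/(1-\rho_\alpha)\le1000$.
\end{corollary}

Taking $\varepsilon=\beta^*/\sqrt n$ shows that $O(\log n)$ iterations suffice
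from any fixed start. Since $\theta_\alpha\le1-\kappa_\alpha$, we have recovered
Theorem~4 and Corollary~5 of~\cite{cd} on all of $(1,\alpha_{\max})$, with a
universal constant and no more iterations. Their hypothesis
$n\gtrsim\mathrm{poly}(\alpha;\varepsilon)$ is not needed.

One point about the range of $\alpha$ deserves care. Theorem~4 of~\cite{cd}
displays no upper bound on $\alpha$, although its sample size is defined through
an iteration count that requires $\alpha<\alpha_{\max}$. For general $\alpha$,
its proof ends with an additional term of order
\begin{equation}\label{eq:L}
  \frac1{\sqrt n}\sum_{j=1}^{t-1}L_\alpha^{\,j},
  \qquad L_\alpha=\alpha(\alpha-1)^2(1+\alpha^{-2}),
\end{equation}
which decays in $n$ no faster than the main term. Our counterpart
is~\eqref{eq:track}, which holds for every $\alpha>1$. The next result, which is
not used in the proofs of the others, shows that for large $\alpha$ a bound
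independent of $t$ is false, however large the sample.

\begin{proposition}[A restriction on $\alpha$ is necessary]\label{prop:large}
Let $\alpha\ge e^{16}$. From some starting point, the population iterates do not
converge to $\beta^*$. There is also a starting point $\hat\beta_0=\beta_0$ such
that, for every $C>0$,
\[
  \lim_{t\to\infty}\lim_{n\to\infty}
  \Prob\big(|\hat\beta_t-\beta_t|\le C\beta^*/\sqrt n\,\big)=0 .
\]
\end{proposition}

\section{Numerical Comparison}\label{sec:numbers}

Table~\ref{tab} evaluates the constants above. The last two rows show why the
finite-sample proof becomes short. At each step, earlier sampling errors are
multiplied by $L_\alpha$ in~\eqref{eq:L}, but only by $\rho_\alpha$
in~\eqref{eq:track}.

\begin{table}[h]
\centering
\caption{Rounded values of the per-iteration factors.}\label{tab}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccccc}
\toprule
$\alpha$ & 2 & 4 & 8 & 11 & 14\\
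\midrule
$1-\kappa_\alpha$ & 0.302 & 0.530 & 0.800 & 0.973 & 1.138\\
$\rho_\alpha$     & 0.404 & 0.592 & 0.808 & 0.914 & 0.996\\
$L_\alpha$        & 2.5   & 38    & 398   & 1109  & 2378\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion \& Future Work}\label{sec:conclusion}

In the range studied in~\cite{cd}, sample EM is a uniformly small perturbation of
a global contraction, and both halves of this statement can be read off from
truncated means. We leave two questions open.
\begin{itemize}
\item \textbf{The threshold in $\alpha$}: Global convergence holds for
  $\alpha<e^e-1$ and fails for $\alpha\ge e^{16}$. We have optimized neither
  bound, and do not locate the transition.
\item \textbf{Unknown ratio or weights}: If these are also estimated, the kernel
  $q$ changes between iterations. It would be interesting to know whether a
  contraction argument survives.
\end{itemize}

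\appendix

\section{Proofs of main results}\label{app:main}

Dividing the data and the starting point by $\beta^*$ divides every iterate by
$\beta^*$. In both appendices we therefore take $\beta^*=1$, so that $X$ has
density $p$.

\subsection*{Proof of Proposition~\ref{prop:rep}}
Since $w(v)=1+\int_v^\infty q(u)\diff u$, we have
\[
  x\,w(x/\beta)=x+\int_0^\infty x\one\{x\le\beta u\}\,q(u)\diff u .
\]
Averaging over the law of $X$, or over the sample, gives~\eqref{eq:rep}. The
first integral in~\eqref{eq:q} is $w(0)-1$. By Tonelli's theorem the second is
\[
  \int_0^\infty\big(w(v)-1\big)\diff v
  =\Big[-\log\big(1+\alpha e^{(1-\alpha)v}\big)\Big]_0^\infty
  =\log(1+\alpha).
\]
\qed

\subsection*{Proof of Theorem~\ref{thm:pop}}
Since $wp=-p'$, we have $M(1)=-\int_0^\infty xp'(x)\diff x=1$. Since
$ye^{-y}\le1/e$,
\[
  0\le H'(s)=\tfrac12\big(se^{-s}+\alpha se^{-\alpha s}\big)\le1/e .
\]
So for $\beta\ge\beta'$, Proposition~\ref{prop:rep} gives
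\[
  0\le M(\beta)-M(\beta')
  \le\frac{\beta-\beta'}{e}\int_0^\infty u\,q(u)\diff u
  =\rho_\alpha(\beta-\beta').
\]
This proves monotonicity and~\eqref{eq:lip}.

For~\eqref{eq:kappa}, let $c=3/e-1$ and
$\phi(y)=\big(c+\int_0^yxe^{-x}\diff x\big)/y$. The function $\phi$ is
nonincreasing. Indeed $y^2\phi'(y)=(1+y+y^2)e^{-y}-3/e$, which has derivative
$y(1-y)e^{-y}$ and so attains its maximum, $0$, at $y=1$. With
$m=H(\infty)=\frac{\alpha+1}{2\alpha}$, the definitions and~\eqref{eq:q} give
\[
  H(s)+cm=\frac s2\big(\phi(s)+\phi(\alpha s)\big),
  \qquad
  m-\kappa_\alpha=c\,\frac{\alpha-1}{2}=cm\int_0^\infty q(u)\diff u .
\]
Hence, by~\eqref{eq:rep},
\begin{equation}\label{eq:ratio}
  \frac{M(\beta)-\kappa_\alpha}{\beta}
  =\frac12\int_0^\infty\big(\phi(\beta u)+\phi(\alpha\beta u)\big)\,u\,q(u)\diff u
\end{equation}
is nonincreasing in $\beta$. It equals $1-\kappa_\alpha$ at $\beta=1$. Therefore
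$1\le M(\beta)\le\kappa_\alpha+(1-\kappa_\alpha)\beta$ for $\beta\ge1$, and both
inequalities are reversed for $\beta\le1$. Subtracting $1$
gives~\eqref{eq:kappa}.
\qed

\medskip\noindent
\textbf{Note:} The constant $\kappa_\alpha$ is due to~\cite{cd}. By scaling, the
monotonicity of~\eqref{eq:ratio} is equivalent to their lower bound on the
derivative of the update in the true parameter. Identity~\eqref{eq:rep} reduces
that bound to a fact about $\phi$, which does not involve $\alpha$.

\subsection*{Proof of Corollary~\ref{cor:pop}}
By Theorem~\ref{thm:pop}, $|\beta_t-1|\le\theta_\alpha^{\,t}|\beta_0-1|$, which is
at most $\varepsilon$ under~\eqref{eq:t}.
\qed

\subsection*{Proof of Theorem~\ref{thm:sample}}
Let $D=\sup_s|H_n(s)-H(s)|$. By Proposition~\ref{prop:rep},
$|M_n(\beta)-M(\beta)|\le\alpha D$ for all $\beta>0$. Using~\eqref{eq:lip},
\begin{align*}
  |\hat\beta_{t+1}-\beta_{t+1}|
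  &\le|M_n(\hat\beta_t)-M(\hat\beta_t)|+|M(\hat\beta_t)-M(\beta_t)|\\
  &\le\alpha D+\rho_\alpha|\hat\beta_t-\beta_t| .
\end{align*}
By induction, $|\hat\beta_t-\beta_t|\le\alpha D\sum_{j<t}\rho_\alpha^{\,j}$ for
every $t$ and every common starting point. Lemma~\ref{lem:conc} below now
gives~\eqref{eq:track}. For $\alpha\le\alpha_{\max}$, \eqref{eq:093} gives
$6\alpha/(1-\rho_\alpha)\le69/0.07<1000$.
\qed

\subsection*{Proof of Corollary~\ref{cor:main}}
Add the bounds of Theorem~\ref{thm:sample} and Corollary~\ref{cor:pop}, and sum
the geometric series.
\qed

\section{Additional technical results}\label{app:tech}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the
data. We use two textbook inequalities.
\begin{itemize}
\item \emph{Symmetrization}~\cite[Lemma~2.3.1]{vw}. For a countable class of
integrable functions $f$ and a convex nondecreasing function $\Phi$,
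\[
  \E\,\Phi\Big(\tfrac12\sup_f\Big|\sum_i\big(f(X_i)-\E f(X)\big)\Big|\Big)
  \le\E\,\Phi\Big(\sup_f\Big|\sum_i\sigma_if(X_i)\Big|\Big).
\]
\item \emph{L\'evy's inequality}~\cite[Proposition~2.3]{lt}. For real numbers
$a_1,\dots,a_n$, the sums $S_k=\sum_{i\le k}\sigma_ia_i$ satisfy
$\Prob(\max_k|S_k|>y)\le2\,\Prob(|S_n|>y)$ for all $y$. Integrating gives
$\E e^{\lambda\max_k|S_k|}\le2\,\E e^{\lambda|S_n|}$ for $\lambda>0$.
\end{itemize}

\begin{lemma}[Concentration of truncated means]\label{lem:conc}
With probability at least $1-\gamma$, we have
$D=\sup_s|H_n(s)-H(s)|\le6\,r_n(\gamma)$.
\end{lemma}

\begin{proof}
By right-continuity, the supremum may be taken over rational $s$. Once the data
are fixed and sorted, each $\sum_i\sigma_iX_i\one\{X_i\le s\}$ is a partial sum
as in L\'evy's inequality. So for $0<\lambda<1$, the two inequalities above and
$e^{|y|}\le e^y+e^{-y}$ give
\begin{align*}
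  \E e^{\lambda nD/2}
  &\le\E\exp\Big(\lambda\sup_s\Big|\sum_i\sigma_iX_i\one\{X_i\le s\}\Big|\Big)
   \le2\,\E\exp\Big(\lambda\Big|\sum_i\sigma_iX_i\Big|\Big)\\
  &\le4\big(\E\cosh(\lambda X)\big)^n\le4(1-\lambda^2)^{-n}.
\end{align*}
The last step uses $\E\cosh(\lambda Y)=(1-\lambda^2\mu^2)^{-1}$ for
$Y\sim\mathrm{Exp}(\mu)$ and $\mu\in\{1,1/\alpha\}$. Now put
$\ell=\log(2/\gamma)/n$ and $\lambda^2=\ell/(1+\ell)$. By Markov's inequality,
\[
  \Prob(D>6\ell/\lambda)\le4(1+\ell)^ne^{-3n\ell}\le4e^{-2n\ell}
  =\gamma^2\le\gamma .
\]
Finally, $\ell/\lambda=\sqrt{\ell+\ell^2}\le\sqrt\ell+\ell=r_n(\gamma)$.
\qed
\end{proof}

This completes the proof of all the convergence results. Only the counterexample
for large $\alpha$ remains.

\subsection*{Proof of Proposition~\ref{prop:large}}
Let $a=(\alpha-1)/\log\alpha>1$. Then $w(1/a)-1=(\alpha-1)/2$
by~\eqref{eq:w}, and $H(1)\ge\frac12(1-2/e)>\frac18$. Hence~\eqref{eq:rep} gives
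\[
  M(a)\ge H(1)\int_{1/a}^\infty q(u)\diff u>\frac{\alpha-1}{16}\ge a .
\]
As $M$ is nondecreasing, the population iterates started at $a$ never fall below
$a$. This proves the first claim.

For the second, put $\psi(u)=u^2q(u)$. The first two $\beta$-derivatives of
$x\,w(x/\beta)$ are $\psi(u)$ and $-u\psi'(u)/\beta$, evaluated at $u=x/\beta$.
Both are bounded for $x\ge0$ and $\beta\ge\frac12$, because $q$ and $q'$ decay
exponentially. So on this range of $\beta$, the map $M$ is differentiable,
$M_n'(\beta)\to M'(\beta)$ by the law of large numbers, and $|M_n''|$ is bounded
by a constant depending only on $\alpha$.

Let $b$ be the largest fixed point of $M$ in $[1,a]$. Then $b<a$ and
$M(\beta)>\beta$ on $(b,a]$, so $M'(b)\ge1$. Start both iterations at $b$, so that
$\beta_t=b$ for all $t$. By the central limit theorem,
$W_n=\sqrt n\,(M_n(b)-b)$ converges in law to a centered normal variable. Its
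variance is positive and finite, since $X\le X\,w(X/b)\le\alpha X$. Expanding
$M_n$ about $b$ gives, by induction on $t$,
\[
  \sqrt n\,(\hat\beta_t-b)=W_n\sum_{j=0}^{t-1}M'(b)^j+o_{\Prob}(1)
  \qquad(n\to\infty).
\]
The sum is at least $t$, and the second claim follows.
\qed

\end{document}
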